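\documentclass[12pt,a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\epsilon}

\title{\bf Minimax bias of scatter estimators built from $k$-dimensional marginals under casewise contamination of the normal model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many estimators designed for cellwise outliers use only the bivariate, or $k$-variate, marginals of the data. We determine how well any such functional can resist casewise outliers. The central model is $p$-variate normal, its correlation matrix has condition number at most a known $\kappa\ge2$, and a fraction $\eps\le1/4$ of the cases is contaminated. For $2\le k\le p/2$, the minimax Kullback--Leibler bias of the scatter matrix equals, up to absolute constants,
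\[
\min\{\xi^2,\ p\log(1+\xi/p)\},\qquad \xi=\eps\,(1+\kappa p/k^2).
\]
In this range, the unrestricted rate $\eps^2$ is therefore attainable exactly when $k$ is at least of order $\sqrt{\kappa p}$. Without a bound on the condition number, the maximum bias is infinite for every $k<p$. We also obtain the minimax rate for location. The results concern asymptotic bias, and not sample size or computing time.
\end{abstract}

\section{Introduction}

\citet{alyz} called for estimators of multivariate location and scatter that withstand both outlying cells and outlying cases. Their procedure, 2SGS, first filters each variable separately and then fits all $p$ variables jointly. They set aside the cheaper pairwise estimators, stating that these fail on casewise outliers and on data with fine structure. They mention simulations, but give no theorem.

This leaves two questions. Does the failure belong to the particular estimators that were tried, or to every pairwise estimator? And how far can the dimension of the second step be lowered without losing casewise robustness? We answer both at the normal model, up to constant factors and for marginals of dimension at most $p/2$. We use the loss function of their simulation study, and the quantity that their design holds fixed: the condition number of the correlation matrix.

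\subsection*{Contamination and bias}

The Tukey--Huber contamination model (THCM) around $N(\mu,\Sigma)$ is
\[
\mathscr H_\eps(\mu,\Sigma)=\{(1-\eps)N(\mu,\Sigma)+\eps G:\ G\text{ a distribution on }\R^p\}.
\]
In the independent contamination model (ICM) of \citet{alqallaf09}, each cell is instead replaced independently with probability $\eps$.

Let $\Theta_\kappa$ be the set of pairs $(\mu,\Sigma)$ such that $\Sigma$ is positive definite and its correlation matrix has condition number at most $\kappa$. The error in a scatter matrix is measured by the likelihood ratio test (LRT) distance
\[
D(C,\Sigma)=\tr(C\Sigma^{-1})-\log\det(C\Sigma^{-1})-p,
\]
which is twice a Kullback--Leibler divergence. We set $D=\infty$ if $C$ is not positive definite. The maximum biases of a scatter functional $C$ and of a location functional $T$ are
\begin{align*}
B_{\rm sc}(C)&=\sup_{(\mu,\Sigma)\in\Theta_\kappa}\ \sup_{H\in\mathscr H_\eps(\mu,\Sigma)}D(C(H),\Sigma),\\
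B_{\rm loc}(T)&=\sup_{(\mu,\Sigma)\in\Theta_\kappa}\ \sup_{H\in\mathscr H_\eps(\mu,\Sigma)}(T(H)-\mu)^\top\Sigma^{-1}(T(H)-\mu).
\end{align*}
For unrestricted functionals and small $\eps$, the best value of each is of order $\eps^2$, whatever $p$ and $\kappa$ are. This follows from the theory of minimum distance functionals \citep{donoholiu} and from bounds on the total variation distance between normal laws \citep{dmr}; see also \citet{cgr}.

\subsection*{Estimators based on marginals}

A functional has \emph{order $k$} if it takes the same value at any two distributions with the same $k$-dimensional marginals. A matrix of pairwise robust covariances has order 2 \citep{alqallaf02,wrap}, and keeps this order after any repair or regularization that uses only the matrix. Pairwise composite estimators also have order 2 \citep{ay16,gab}. A univariate filter, followed by any method that uses only $k$-dimensional marginals of the filtered data, has order $k$. Methods that return to whole cases, such as 2SGS or the orthogonalized estimator of \citet{ogk}, are not restricted in this way.

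The guarantees available for pairwise methods include entrywise error bounds \citep{lohtan}, and bounded influence and qualitative robustness \citep{gab}. \citet{review} survey the cellwise literature. We know of no published lower bound on the scatter bias of the whole class that improves on the unrestricted bound $\eps^2$, even for $k=2$.

Throughout, put
\begin{equation}\label{eq:xi}
\xi=\eps\Big(1+\frac{\kappa p}{k^2}\Big),\qquad
\Psi_p(\xi)=\min\Big\{\xi^2,\ p\log\Big(1+\frac\xi p\Big)\Big\}.
\end{equation}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants. Our main result is that, for $2\le k\le p/2$, $\kappa\ge2$ and $0<\eps\le1/4$,
\[
\inf_{C\text{ of order }k}B_{\rm sc}(C)\asymp\Psi_p(\xi),\qquad
\inf_{T\text{ of order }k}B_{\rm loc}(T)\asymp\eps\,\xi .
\]
For example, when $1/p\le\eps\kappa\le1$, the best pairwise scatter functional has bias of order $\eps\kappa p$ rather than $\eps^2$.

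Several ideas in the proofs are borrowed. Lower bounds from overlapping neighborhoods are classical \citep{hesimpson}. The duality between equal marginals and bounded polynomials is that of \citet{bivw}. For independent binary variables, a bounded polynomial of degree $k$ can detect a common bias of order $1/k$ and no smaller \citep{nayakwu,bhmt}. This already points to the factor $p/k^2$ for location with independent coordinates, for which we claim no novelty.

Our contribution concerns dependent coordinates: the scatter matrix and the effect of its conditioning. The tests in the upper bound are built from products of unitary matrices, as in the polynomial method of \citet{beals}. They extend the Cayley transform device of \citet{ko} from means to quadratic forms, and their analysis is in the style of \citet{lmrss}. One of our least favorable matrices is the Forrelation covariance of \citet{aa}, with a random rotation as in \citet{tal}.

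Section 2 constructs a two-step functional of order $k$ and bounds its bias. Section 3 gives the lower bounds, and Section 4 combines the two. Section 5 concludes. All proofs are collected in Section 6.

\section{Robust estimation from $k$-dimensional marginals}

A function on $\R^p$ has \emph{order $k$} if it is a finite sum of bounded Borel functions, each depending on at most $k$ coordinates. Define the pseudometric
\begin{equation}\label{eq:dk}
d_k(P,Q)=\sup\{|E_Pf-E_Qf|:\ f\text{ of order }k,\ 0\le f\le1\}.
\end{equation}
It depends only on the $k$-dimensional marginals of $P$ and $Q$, and is at most their total variation distance. The constraint in (\ref{eq:dk}) is on the sum and not on its terms. Hence $d_k$ can be much larger than the total variation distance between any two corresponding marginals.

Fix $k\ge2$ and $\kappa\ge2$. The functional has two steps.
\begin{enumerate}[leftmargin=*,label=\bfseries Step \Roman*.]
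\item \emph{Localizing each variable.} Univariate medians and scales confine the parameter to a compact set.
\item \emph{Fitting the marginals jointly.} Within that set we minimize $d_k$.
\end{enumerate}

\subsection{Step I: Localizing each variable}

Let $m_j$ and $s_j$ be the median and the unnormalized median absolute deviation of the $j$th marginal of $H$. Use midpoints when these are not unique, and replace $s_j=0$ by $1$. Put
\[
\Theta(H)=\big\{(\mu,\Sigma)\in\Theta_\kappa:\ |\mu_j-m_j|\le3s_j,\ \ s_j/3\le\Sigma_{jj}^{1/2}\le3s_j\ \text{ for all }j\big\}.
\]

\subsection{Step II: Fitting the marginals jointly}

Define
\begin{equation}\label{eq:est}
(T_k(H),C_k(H))=\arg\min_{(\mu,\Sigma)\in\Theta(H)}d_k\big(H,N(\mu,\Sigma)\big),
\end{equation}
with ties broken lexicographically. The definition uses $\kappa$ but not $\eps$.

\begin{proposition}\label{prop:basic}
The functional (\ref{eq:est}) is well defined and has order $k$. Let $(\mu,\Sigma)\in\Theta_\kappa$.
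\begin{enumerate}[(i)]
\item If $\eps\le1/4$ and $H\in\mathscr H_\eps(\mu,\Sigma)$, then
\[
d_k\big(N(T_k(H),C_k(H)),N(\mu,\Sigma)\big)\le2\eps .
\]
In particular, the functional is Fisher consistent on $\Theta_\kappa$.
\item For each $\eps<1/2$, under THCM and under ICM, $T_k$ stays bounded and the eigenvalues of $C_k$ stay bounded away from $0$ and $\infty$.
\end{enumerate}
\end{proposition}

\noindent{\bf Proof:} Section \ref{app:basic}.

\medskip
To turn (i) into a bias bound, we need to know which differences between normal laws $d_k$ detects. The next inequality is the main tool.

\begin{proposition}\label{prop:quad}
Let $P_0$ and $P_1$ be nonsingular normal laws on $\R^p$, with $P_0$ centered and $d_k(P_0,P_1)\le1/2$. Write $E_i$ and $\sd_i$ for the mean and standard deviation under $P_i$, and put $\bar E=E_0+E_1$. Then, for every real symmetric matrix $A$,
\[
\big|E_1X^\top AX-E_0X^\top AX\big|\lesssim
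\sd_0(X^\top AX)+\frac1k\big(\bar E\|X\|^2\ \bar E\|AX\|^2\big)^{1/2}.
\]
\end{proposition}

\noindent{\bf Proof:} Section \ref{app:quad}.

\medskip
The first term on the right would be present even with access to the joint distribution. The second is the cost of seeing $k$ variables at a time.

\begin{theorem}\label{thm:upper}
Let $2\le k\le p$, $\kappa\ge2$ and $0<\eps\le1/4$. Then
\begin{enumerate}[(i)]
\item $B_{\rm loc}(T_k)\lesssim\eps\,\xi$;
\item $B_{\rm sc}(C_k)\lesssim\min\{\xi^2,\xi\}$;
\item $B_{\rm sc}\big(C_k/\max\{1,\xi/p\}\big)\lesssim\Psi_p(\xi)$.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof:} Section \ref{app:upper}.

\begin{remark}
The rescaling in (iii) uses $\eps$, and acts only when $\xi>p$. It helps because the LRT distance penalizes overestimation more heavily than underestimation.
\end{remark}

\section{Lower bounds for all functionals of order $k$}

We look for a covariance matrix with many null directions, none of which can be resolved from $k$-dimensional marginals. Let $\Sigma_*$ be positive semidefinite, with nonsingular $k\times k$ principal submatrices. If $f$ has order $k$, then
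\begin{equation}\label{eq:F}
F(a)=Ef(a+X),\qquad X\sim N(0,\Sigma_*),
\end{equation}
is smooth with bounded derivatives. We say that $\Sigma_*$ has \emph{bandwidth at most $\omega$} if the directional derivatives of $F$ satisfy
\[
|\partial_vF(a)|\le\omega,\qquad|\partial_v^2F(a)|\le\omega^2
\]
for all $f$ of order $k$ with $|f|\le1$, all $a\in\R^p$ and all $v\in[-1,1]^p$. Below, $\|\cdot\|$ denotes the Euclidean norm or the operator norm.

\begin{proposition}\label{prop:hard}
For $1\le k\le p/2$ there is such a matrix $\Sigma_*$ with $\|\Sigma_*\|\le2$, diagonal entries in $[10^{-3},1]$, kernel of dimension $\gtrsim p$, and bandwidth $\lesssim k$.
\end{proposition}

\noindent{\bf Proof:} Section \ref{app:hard}.

\begin{theorem}\label{thm:lower}
Let $1\le k\le p/2$, $\kappa\ge2$ and $0<\eps<1/2$. All functionals $C$ and $T$ of order $k$ satisfy
\[
B_{\rm sc}(C)\gtrsim\Psi_p(\xi),\qquad B_{\rm loc}(T)\gtrsim\eps\,\xi .
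\]
\end{theorem}

\noindent{\bf Proof:} Section \ref{app:lower}.

\medskip
For larger $k$ we have the following bound, which we do not claim to be sharp.

\begin{theorem}\label{thm:large}
Let $p/2\le k<p$, $\kappa\ge2$ and $0<\eps<1/2$, and put $\zeta=\eps\kappa(p-k)/p^2$. All functionals $C$ and $T$ of order $k$ satisfy
\[
B_{\rm sc}(C)\gtrsim\min\{\zeta^2,\log(1+\zeta)\},\qquad B_{\rm loc}(T)\gtrsim\eps\,\zeta .
\]
\end{theorem}

\noindent{\bf Proof:} Section \ref{app:lower}.

\begin{remark}
Neither theorem assumes equivariance, continuity or Fisher consistency. The functionals may depend on $\eps$ and $\kappa$. The scatter bounds hold even if $\mu$ is known, and the location bounds hold even if $\Sigma$ is known.
\end{remark}

\section{Minimax rates}

Theorems \ref{thm:upper} and \ref{thm:lower} give the announced result.

\begin{corollary}\label{cor:main}
Let $2\le k\le p/2$, $\kappa\ge2$ and $0<\eps\le1/4$. Over functionals of order $k$, $\inf_TB_{\rm loc}(T)\asymp\eps^2(1+\kappa p/k^2)$ and
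\[
\inf_CB_{\rm sc}(C)\asymp
\begin{cases}
\xi^2,&\xi\le1,\\
\xi,&1\le\xi\le p,\\
p\log(1+\xi/p),&\xi\ge p.
\end{cases}
\]
\end{corollary}

Within this range of parameters there are two thresholds. The minimax LRT bias stays bounded if and only if $k$ is at least of order $\sqrt{\eps\kappa p}$. It stays within a constant factor of the unrestricted rate $\eps^2$ if and only if $k$ is at least of order $\sqrt{\kappa p}$. Thus no fixed $k$ suffices as $p$ grows with $\eps$ fixed, although for bounded $\kappa$ a vanishing fraction of the variables does.

The proof explains the middle regime. There, contamination can conceal a change of variance by a constant factor in about $\xi$ directions at once. When $\xi$ exceeds $p$ no further directions are available, and the factor grows instead.

Finally, a functional of any order $k<p$ also has order $p-1$. Letting $\kappa\to\infty$ in Theorem \ref{thm:large} shows that its maximum LRT bias over all nonsingular normal models is infinite for every $\eps>0$.

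\section{Conclusions}

At the normal model, the objection of \citet{alyz} to pairwise estimators applies to the entire class. No choice of univariate filter, bivariate estimator or matrix repair removes it. The two difficulties they name, casewise outliers and finely shaped data, combine with the dimension through the single quantity $\eps\kappa p/k^2$.

A fully $p$-dimensional second step is nevertheless unnecessary when $\kappa$ is small compared with $p$. Marginals of dimension about $\sqrt{\kappa p}$ then give the optimal order of casewise bias, and the resulting functional does not break down under ICM for any $\eps<1/2$.

Our functional is a benchmark: we have no efficient algorithm for it, it needs a bound on $\kappa$, and we do not claim that its bias under ICM is optimal. The constants are not optimized and give no numerical information in small dimensions. The exact rate for $p/2<k<p$ remains open.

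\section{Appendix: Proofs}

We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, $\preceq$ for the positive semidefinite order, and $\circ$ for the entrywise product. A subscript $S$ selects a subvector or a principal submatrix. The letters $K,K_1,K_2,c_0,c_1$ denote positive absolute constants, and $K$ may change from line to line.

\subsection{Proof of Proposition \ref{prop:basic}}\label{app:basic}

The largest eigenvalue of a correlation matrix is at least $1$, so on $\Theta_\kappa$ the smallest is at least $1/\kappa$. Hence $\Theta(H)$ is compact, and it is nonempty. The objective in (\ref{eq:est}) is continuous because $d_k$ is dominated by total variation. A lexicographically first minimizer therefore exists. Both $\Theta(H)$ and the objective depend only on the $k$-dimensional marginals of $H$.

For (i), standardize so that $\mu_j=0$ and $\Sigma_{jj}=1$. Each marginal of $H$ dominates $\frac34N(0,1)$, so a set to which it gives probability at most $1/2$ has normal probability at most $2/3$. Apply this to the sets $\{x<m_j\}$, $\{x>m_j\}$, $\{|x-m_j|<s_j\}$ and $\{|x-m_j|>s_j\}$. We obtain
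\begin{equation}\label{eq:medmad}
|m_j|\le0.5,\qquad0.4\le s_j\le1.5 .
\end{equation}
Thus $(\mu,\Sigma)\in\Theta(H)$. Since $d_k(H,N(\mu,\Sigma))\le\eps$, the triangle inequality gives the bound in (i). Fisher consistency follows because a normal law is determined by its bivariate marginals.

For (ii), under either model each univariate marginal of $H$ is an $\eps$-contamination of a normal law. For $\eps<1/2$, the $m_j$ are therefore bounded and the $s_j$ lie in a compact subset of $(0,\infty)$. The definition of $\Theta(H)$ gives the claim. \qed

\subsection{Proof of Proposition \ref{prop:quad}}\label{app:quad}

We use the following case of Theorem 8 of \citet{cw}.

\begin{lemma}\label{lem:cw}
If $X$ is a nonsingular normal vector and $q$ is a nonzero polynomial of degree at most two, then $P(|q(X)|\le t)\lesssim t^{1/2}\,(Eq(X)^2)^{-1/4}$ for all $t>0$.
\end{lemma}

Assume $A\ne0$ and put
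\[
V=\bar E\|X\|^2,\quad G=(V\,\bar E\|AX\|^2)^{1/2},\quad b=E_0X^\top AX,\quad q(x)=x^\top Ax-b .
\]
Let $\eta=1/100$. By homogeneity we may scale $A$ so that
\begin{equation}\label{eq:scale}
\sd_0(q)+G/k=\eta^2 .
\end{equation}
We must show that $|E_1q|\lesssim1$. To do so we construct a function of order $k$ that is typically near $1$ where $q$ is small, and near $0$ where $q$ is large.

\medskip\noindent\emph{The test function.}
Let $\sigma_j^2=\bar EX_j^2$, and let $e$ be the unit vector with entries $\sigma_j/\sqrt V$. Put $\Lambda(x)=\diag(x_j/\sigma_j)$ and $B=VA/(\eta^2k)$. Define the $2p\times2p$ matrices
\[
Y(x)=\begin{pmatrix}-(b/k)I&\eta\Lambda(x)\\ \eta\Lambda(x)&0\end{pmatrix},\qquad
R=\begin{pmatrix}2ee^\top-I&0\\0&(B-\ii I)(B+\ii I)^{-1}\end{pmatrix},
\]
\[
U(x)=R\,(I+\ii Y(x))(I-\ii Y(x))^{-1}.
\]
Since $Y$ and $B$ are real symmetric, $U(x)$ is unitary. With $\hat e=(e,0)$, set
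\[
f(x)=\Big\|\frac1k\sum_{l=0}^{k-1}U(x)^l\hat e\Big\|^2\in[0,1].
\]
The matrix $Y(x)$ is a direct sum of $2\times2$ blocks, and the $j$th block depends only on $x_j$. So the entries of $U$ have order $1$, and those of $U^l$ have order $l$. By unitarity, $f$ is a linear combination of the functions $\operatorname{Re}(\hat e^\top U^l\hat e)$ with $0\le l<k$. Hence $f$ has order $k$.

\medskip\noindent\emph{An exact identity.}
Define the real vectors
\[
z=\eta\Lambda e=\frac{\eta x}{\sqrt V},\qquad
\beta=Bz=\frac{\sqrt V}{\eta k}Ax,\qquad
a=-\frac bke+\eta\Lambda\beta .
\]
Then $Y(e,\beta)=(a,z)$ and $e^\top a=-b/k+z^\top\beta=q(x)/k$. Let
\[
w=(I-\ii Y)(e,\beta)=\big(e-\ii a,\ (B-\ii I)z\big).
\]
We have $Uw=R\big(e+\ii a,(B+\ii I)z\big)$, that is,
\begin{equation}\label{eq:identity}
Uw=w+\frac{2\ii\,q(x)}{k}\,\hat e .
\end{equation}
Telescoping gives $U^kw-w=(2\ii q/k)\sum_{l<k}U^l\hat e$, so
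\begin{equation}\label{eq:neg}
|q|\sqrt f\le\|w\| .
\end{equation}
Identity (\ref{eq:identity}) also gives $\|U^l\hat e-\hat e\|\le2\|w-\hat e\|+2l|q|/k$. Averaging over $l$ and using $f\ge2\sqrt f-1$, we get
\begin{equation}\label{eq:pos}
f\ge1-4\|w-\hat e\|-2|q| .
\end{equation}

\noindent\emph{Expectations.}
We have $\|w-\hat e\|^2=\|a\|^2+\|\beta\|^2+\|z\|^2$. Here $\bar E\|z\|^2=\eta^2$, and (\ref{eq:scale}) gives $\bar E\|\beta\|^2=G^2/(\eta k)^2\le\eta^2$ and $|b|/k\le G/k\le\eta^2$.

Every normal variable $Z$, centered or not, satisfies $EZ^4\le3(EZ^2)^2$. By the Cauchy--Schwarz inequality, $E_i(X_j^2\beta_j^2)\le3\sigma_j^2E_i\beta_j^2$. Hence $\bar E\|\Lambda\beta\|^2\le3\eta^2$ and $\bar E\|a\|^2\le10\eta^4$. It follows that $E_i\|w-\hat e\|\le4\eta$ for $i=0,1$.

Since $E_0|q|\le\eta^2$, inequality (\ref{eq:pos}) gives $E_0f\ge1-18\eta$. Inequality (\ref{eq:neg}) and $f\le\sqrt f$ give
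\[
E_1f\le\eta E_1\|w\|+P_1(|q|<1/\eta)\le2\eta+P_1(|q|<100).
\]
By assumption $E_0f-E_1f\le1/2$, so $P_1(|q|<100)\ge0.3$. Lemma \ref{lem:cw} now yields $|E_1q|\le(E_1q^2)^{1/2}\lesssim1$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We first record a consequence of Proposition \ref{prop:quad}. Take $A$ to be an orthogonal projection $\Pi$, and write $a_i=E_i\|\Pi X\|^2$ and $V=\bar E\|X\|^2$. Since $\sd_0(\|\Pi X\|^2)\le\sqrt2\,a_0$,
\[
a_1-a_0\le\sqrt2Ka_0+\frac Kk\sqrt{V(a_0+a_1)}\le\sqrt2Ka_0+\frac{a_0+a_1}2+\frac{K^2V}{2k^2}.
\]
Therefore
\begin{equation}\label{eq:proj}
E_1\|\Pi X\|^2\le K_1\big(E_0\|\Pi X\|^2+V/k^2\big).
\end{equation}

Now let $(\mu,\Sigma)\in\Theta_\kappa$ and $H\in\mathscr H_\eps(\mu,\Sigma)$. Shifting and rescaling the coordinates changes neither $d_k$ nor the losses, so take $\mu=0$ and $\Sigma_{jj}=1$. Write $(\delta,\Sigma_1)$ for the fitted parameter, and put
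\[
\Delta=\Sigma_1-\Sigma,\qquad g=1+\kappa p/k^2=\xi/\eps .
\]
Proposition \ref{prop:basic} and (\ref{eq:medmad}) give
\begin{equation}\label{eq:hyp}
\begin{gathered}
d_k\big(N(0,\Sigma),N(\delta,\Sigma_1)\big)\le2\eps,\qquad\|\delta\|_\infty\le5,\\
\Sigma_{jj},(\Sigma_1)_{jj}\le25,\qquad\Sigma,\Sigma_1\succeq I/(100\kappa).
\end{gathered}
\end{equation}
We use only (\ref{eq:hyp}). Up to a translation, it is symmetric in the two laws.

\medskip\noindent\emph{(a) A first bound from pairs.} We show that
\begin{equation}\label{eq:nuclear}
\|\delta\|_\infty\lesssim\eps,\qquad\|\Delta\|_*\lesssim\eps p .
\end{equation}
A complex function of order 2 and modulus at most $1$ has expectations under the two laws that differ by at most $4\eps$. Let $Z_j=\exp(\ii X_j/10)$. Its two expectations have moduli in $[e^{-1/8},1]$, and arguments $0$ and $\delta_j/10\in[-1/2,1/2]$. This gives the bound on $\delta$.

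Let $M$ and $M_1$ be the two expectations of $ZZ^*$. If $\|B\|\le1$, then $Z^*BZ/p$ has order 2 and modulus at most $1$. Hence $\|M-M_1\|_*\le4\eps p$. Also $\|M\|_*=\|M_1\|_*=p$.

We have $M=\Lambda W\Lambda^*$, where $\Lambda=\diag(EZ_j)$ and $W_{jl}=\exp(\Sigma_{jl}/100)$. Likewise $M_1=\Lambda_1W_1\Lambda_1^*$. The inverses of $\Lambda$ and $\Lambda_1$ have bounded norms, and $\|\Lambda^{-1}-\Lambda_1^{-1}\|\lesssim\eps$. Thus $\|W_1-W\|_*\lesssim\eps p$. Expanding the exponential,
\[
100(W_1-W)=\Delta+\Gamma\circ\Delta,\qquad
\Gamma=\sum_{n\ge2}\frac{100^{1-n}}{n!}\sum_{l=0}^{n-1}\Sigma^{\circ l}\circ\Sigma_1^{\circ(n-1-l)} .
\]
By Schur's product theorem $\Gamma\succeq0$, and its diagonal entries are at most $e^{1/4}-1<1/2$. Applying the same theorem to the positive and negative parts of $\Delta$ and taking traces gives $\|\Gamma\circ\Delta\|_*\le\|\Delta\|_*/2$. This proves (\ref{eq:nuclear}).

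\medskip\noindent\emph{(b) Amplifying the difference.}
Let $m=\lfloor1/(4\eps)\rfloor\asymp1/\eps$. Suppose that $\Delta=\Delta_1-\Delta_0$, where $\Delta_0,\Delta_1\succeq0$ have traces $\lesssim\eps p$. Put
\begin{equation}\label{eq:amp}
P_0=N(0,\Sigma+m\Delta_0),\qquad P_1=N(m\delta,\Sigma+m\Delta_1).
\end{equation}
An average of translates of a function of order $k$ has order $k$. So convolution with a common law does not increase $d_k$.

Let $Q_l=N(l\delta,\Sigma+l\Delta_1+(m-l)\Delta_0)$. For $0\le l<m$, the laws $Q_l$ and $Q_{l+1}$ are the convolutions of $N(0,\Sigma)$ and $N(\delta,\Sigma_1)$ with $N(l\delta,l\Delta_1+(m-l)\Delta_0)$. Hence $d_k(P_0,P_1)\le2m\eps\le1/2$. Proposition \ref{prop:quad} and (\ref{eq:proj}) therefore apply to (\ref{eq:amp}), and $V\lesssim p$ by (\ref{eq:nuclear}).

\medskip\noindent\emph{(c) The structure of $\Delta$.} We show that there is $N\succeq0$ with
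\begin{equation}\label{eq:structure}
-\Omega\preceq\Delta\preceq\Omega,\qquad\Omega=K\eps\Sigma+N,\qquad\tr N\lesssim\eps p/k^2 .
\end{equation}
Split $\Delta-(K_1/m)\Sigma=N_+-N_-$ into its positive and negative parts, and let $\Pi$ project on the range of $N_+$. In (b) take $\Delta_1=(K_1/m)\Sigma+N_+$ and $\Delta_0=N_-$. Their traces are $\lesssim\eps p$ by (\ref{eq:nuclear}). Then
\[
E_0\|\Pi X\|^2=\tr(\Pi\Sigma),\qquad
E_1\|\Pi X\|^2\ge(1+K_1)\tr(\Pi\Sigma)+m\tr N_+ .
\]
By (\ref{eq:proj}), $m\tr N_+\le K_1V/k^2$. Thus $\Delta\preceq K\eps\Sigma+N_+$ with $\tr N_+\lesssim\eps p/k^2$.

Exchanging the two laws gives $-\Delta\preceq K\eps\Sigma_1+N_+'$, where $N_+'\succeq0$ obeys the same trace bound. Substituting $\Sigma_1\preceq(1+K\eps)\Sigma+N_+$ proves (\ref{eq:structure}).

\medskip\noindent\emph{(d) Location.}
From now on use (b) with $\Delta_0=\Omega$ and $\Delta_1=\Omega+\Delta\preceq2\Omega$. Both covariance matrices in (\ref{eq:amp}) are $\preceq K\Sigma+2mN$, and $m\tr N\lesssim p/k^2$. For a unit vector $u$, (\ref{eq:proj}) with $\Pi=uu^\top$ gives
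\[
m^2(u^\top\delta)^2\lesssim u^\top\Sigma u+p/k^2\lesssim g\,u^\top\Sigma u .
\]
Hence $m^2\delta^\top\Sigma^{-1}\delta\lesssim g$, which is (i). Since also $m\tr(\Sigma^{-1}N)\lesssim g$, there is $\widetilde N\succeq0$ such that, for $i=0,1$,
\begin{equation}\label{eq:second}
\Sigma^{-1/2}(E_iXX^\top)\Sigma^{-1/2}\preceq\widetilde M:=KI+\widetilde N,\qquad\tr\widetilde N\lesssim g .
\end{equation}

\noindent\emph{(e) Scatter.}
Let $u_1,\dots,u_p$ be the eigenvalues of $\Sigma^{-1/2}\Delta\Sigma^{-1/2}$. Let $\widetilde A$ have the same eigenvectors, with the eigenvalues truncated to $[-1,1]$. Put
\[
A=\Sigma^{-1/2}\widetilde A\Sigma^{-1/2},\qquad
L=\tr(A\Delta)=\sum_j\min\{u_j^2,|u_j|\},\qquad
\alpha=\min\{1,\sqrt L\}.
\]
Then $\|\widetilde A\|_F^2\le L$ and $\|\widetilde A\|\le\alpha$. For positive semidefinite $M,M'$, the quantity $\tr(\widetilde AM\widetilde AM')$ is increasing in each of them. So (d) and (\ref{eq:second}) give
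\begin{align*}
E_1X^\top AX-E_0X^\top AX&=mL+m^2\delta^\top A\delta\ \ge\ mL-Kg\alpha,\\
\sd_0(X^\top AX)&\le\big(2\tr(\widetilde A\widetilde M\widetilde A\widetilde M)\big)^{1/2}
\le\sqrt2\,\|\widetilde A\widetilde M\|_F\lesssim\sqrt L+g\alpha,\\
\bar E\|AX\|^2&\le2\|\Sigma^{-1}\|\tr(\widetilde A\widetilde M\widetilde A)\lesssim\kappa(L+g\alpha^2).
\end{align*}
Insert these in Proposition \ref{prop:quad} and use $\kappa V/k^2\lesssim g$. We get $mL\lesssim\sqrt{gL}+g\alpha$, that is,
\[
L\lesssim\sqrt{\eps\xi L}+\xi\min\{1,\sqrt L\}.
\]
Since $\eps\le\min\{1,\xi\}$, this implies $L\lesssim\min\{\xi^2,\xi\}$.

Let $\rho_j=1+u_j$, the eigenvalues of $\Sigma^{-1}\Sigma_1$. If $\rho_j\ge1$, then $\rho_j+\rho_j^{-1}-2\le\min\{u_j^2,u_j\}$. The eigenvalues below $1$ are handled by exchanging the two laws. Thus
\begin{equation}\label{eq:J}
\sum_j(\rho_j+\rho_j^{-1}-2)\lesssim\min\{\xi^2,\xi\}.
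\end{equation}
The left side equals $D(\Sigma_1,\Sigma)+D(\Sigma,\Sigma_1)$. This proves (ii), and also (iii) when $\xi\le p$.

If $t=\xi/p>1$, then (\ref{eq:J}) shows that $\sum_j\rho_j$ and $\sum_j\rho_j^{-1}$ are at most $Kpt$. By Jensen's inequality,
\begin{align*}
D(\Sigma_1/t,\Sigma)&=\frac1t\sum_j\rho_j-p+p\log t+\sum_j\log\rho_j^{-1}\\
&\le Kp+p\log t+p\log(Kt)\lesssim p\log(1+t)=\Psi_p(\xi).
\end{align*}
This completes (iii). \qed

\subsection{Proof of Proposition \ref{prop:hard}}\label{app:hard}

Fix $f$ of order $k$ with $|f|\le1$, a point $a\in\R^p$ and a direction $v\in[-1,1]^p$. Let $x^T$ be $x$ with the coordinates outside $T$ set to zero, and put $f_S(x_S)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(x^T)$. If $|S|>k$ then $f_S=0$, because each summand of $f$ omits some coordinate in $S$. By M\"obius inversion,
\begin{equation}\label{eq:mobius}
f=\sum_{|S|\le k}f_S,\qquad\sum_{|S|\le k}\|f_S\|_\infty\le(2ep/k)^k .
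\end{equation}
Write $\varphi(\cdot\,;\Gamma)$ for the $N(0,\Gamma)$ density. With $F$ as in (\ref{eq:F}), the map $z\mapsto F(a+zv)$ extends to the entire function
\begin{equation}\label{eq:h}
h(z)=\sum_{|S|\le k}\int f_S(x)\,\varphi\big(x-a_S-zv_S;(\Sigma_*)_S\big)\,dx ,
\end{equation}
and $|h|\le1$ on the real line.

\begin{lemma}\label{lem:strip}
Let $L\ge1$ and $y_0>0$. If $|h|\le e^L$ on the strip $|\operatorname{Im}z|\le y_0$ for all such $f,a,v$, then $\Sigma_*$ has bandwidth at most $eL/y_0$.
\end{lemma}

\begin{proof}
The three lines theorem gives $|h(z)|\le\exp(L|\operatorname{Im}z|/y_0)$ on the strip. So $|h|\le e$ on the circle $|z|=y_0/L$. Cauchy's estimates give $|h'(0)|\le eL/y_0$ and $|h''(0)|\le2e(L/y_0)^2\le(eL/y_0)^2$.
\end{proof}

\begin{lemma}\label{lem:crude}
If $\gamma>0$ and $(\Sigma_*)_S\succeq\gamma I$ whenever $|S|\le k$, then $\Sigma_*$ has bandwidth $\lesssim\gamma^{-1/2}k\log(2ep/k)$.
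\end{lemma}

\begin{proof}
For $y=\operatorname{Im}z$, the complex density in (\ref{eq:h}) has $L^1$ norm
\[
\exp\big(y^2v_S^\top((\Sigma_*)_S)^{-1}v_S/2\big)\le\exp\big(ky^2/(2\gamma)\big).
\]
Use (\ref{eq:mobius}) and Lemma \ref{lem:strip} with $y_0=\sqrt\gamma$.
\end{proof}

For small $k$, Lemma \ref{lem:crude} loses a logarithm. We remove it by interpolating with the following bound for product measures.

\begin{lemma}\label{lem:product}
If $\nu_1,\dots,\nu_p$ are complex measures on $\R$ of total mass $1$ and total variation at most $3$, then $|\int f\,d(\nu_1\otimes\dots\otimes\nu_p)|\le(14e)^k$.
\end{lemma}

\begin{proof}
Take Jordan decompositions of the real and imaginary parts of $\nu_j$, and in each add a common measure to both terms. This gives $\nu_j=2\pi_{j1}-\pi_{j2}+2\ii\pi_{j3}-2\ii\pi_{j4}$, with probability measures $\pi_{jl}$. Write $f=\sum_{|S|=k}g_S(x_S)$ and define
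\[
\Phi(b)=\sum_{|S|=k}\int g_S\ d\bigotimes_{j\in S}\Big(\sum_{l=1}^4b_l\pi_{jl}\Big),\qquad b\in\mathbb C^4 .
\]
This is a homogeneous polynomial of degree $k$. When $\sum_lb_l=1$ it equals the integral of $f$ against the full product measure. So $|\Phi(b)|\le\|b\|_1^k$ for nonnegative $b$.

The symmetric multilinear form of $\Phi$ is given by the polarization formula
\[
\widetilde\Phi(b^1,\dots,b^k)=\frac1{k!}\sum_{T\subseteq\{1,\dots,k\}}(-1)^{k-|T|}\,\Phi\Big(\sum_{l\in T}b^l\Big).
\]
At standard basis vectors its modulus is at most $2^kk^k/k!\le(2e)^k$. Hence $|\Phi(b)|\le(2e\|b\|_1)^k$ on $\mathbb C^4$. Take $b=(2,-1,2\ii,-2\ii)$.
\end{proof}

\noindent\emph{Case 1: $k\le c_0p$, with $c_0$ to be chosen.}
Let $n=\lfloor p/2\rfloor$. We need an orthogonal $n\times n$ matrix $O$ whose $k\times k$ submatrices all have small norm. It is supplied by the usual net argument \citep{bddw}, as follows.

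For Haar distributed $O$ and fixed unit vectors $u,u'$, the spherical cap bound gives $P(|u^\top Ou'|>t)\le2e^{-nt^2/2}$. Take a $1/4$-net of at most $9^k$ points in the unit sphere of each $k$-dimensional coordinate subspace. There are at most $(9en/k)^{2k}$ pairs of net points, and the norm of a submatrix is at most twice the maximum of $|u^\top Ou'|$ over these pairs. With $t^2=6k\log(9en/k)/n$, the union bound yields an $O$ whose $k\times k$ submatrices have norm at most
\[
2t\le\theta:=K_2(k/p)^{1/4}.
\]

Let
\[
J=\begin{pmatrix}0&O\\O^\top&0\end{pmatrix},\qquad\Sigma_*=I+J,
\]
where $J$ is padded with a zero row and column if $p$ is odd. Then $\|J\|=1$, and $\|J_S\|\le\theta$ for $|S|\le k$. The matrix $\Sigma_*$ has unit diagonal, norm $2$ and a kernel of dimension $n$. Put $R=1/(2\theta)$. Choose $c_0\le1/4$ so small that $k\le c_0p$ implies
\begin{equation}\label{eq:R}
R\ge\max\{4,(p/k)^{1/8}\}.
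\end{equation}
In particular, the $k\times k$ principal submatrices of $\Sigma_*$ are nonsingular.

Define $h(s,z)$ by (\ref{eq:h}), with $I+sJ_S$ in place of $(\Sigma_*)_S$, for complex $|s|\le R$. In an eigenbasis of $J_S$, the density is a product of factors $(2\pi w)^{-1/2}\exp(-u^2/(2w))$ with $|w-1|\le1/2$, where we take the principal square root. So $h(s,z)$ is holomorphic in both variables, and $h(1,z)=h(z)$. We bound it in two ways for $|\operatorname{Im}z|\le1$.

First, along the line $\operatorname{Im}u=y$ each factor has $L^1$ norm
\[
\Big(\frac{|w|}{\operatorname{Re}w}\Big)^{1/2}\exp\Big(\frac{y^2}{2\operatorname{Re}w}\Big)\le2e^{y^2}.
\]
The squares of the imaginary parts sum to at most $\|v_S\|^2\le k$. By (\ref{eq:mobius}),
\begin{equation}\label{eq:outer}
|h(s,z)|\le(4e^2p/k)^k,\qquad|s|\le R .
\end{equation}

Second, let $s\in[-1/2,1/2]$. Then $I/2+sJ\succeq0$, so we may take $W\sim N(a,I/2+sJ)$. Let $\nu_j$ have density $\varphi(\cdot-W_j-zv_j;1/2)$. Then
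\[
h(s,z)=E\int f\,d(\nu_1\otimes\dots\otimes\nu_p),
\]
because both sides are entire in $z$ and agree for real $z$. Each $\nu_j$ has mass $1$ and total variation at most $e$. By Lemma \ref{lem:product},
\begin{equation}\label{eq:inner}
|h(s,z)|\le(14e)^k,\qquad s\in[-1/2,1/2].
\end{equation}

Now substitute $s=(\tau+\tau^{-1})/4$. The circle $|\tau|=1$ is mapped onto $[-1/2,1/2]$, the annulus $1\le|\tau|\le R$ is mapped into $|s|\le R$, and $\tau=2+\sqrt3<4$ is mapped to $s=1$. Hadamard's three circles theorem and (\ref{eq:R})--(\ref{eq:inner}) give
\[
\log|h(1,z)|\le k\log(14e)+\frac{\log4}{\log R}\,k\log\frac{4e^2p}k\le Kk .
\]
By Lemma \ref{lem:strip} with $y_0=1$, the bandwidth is $\lesssim k$.

\medskip\noindent\emph{Case 2: $c_0p<k\le p/2$.}
We use Dvoretzky's theorem for the $\ell_1$ norm, in the form given by \citet{flm}. Let $M_p$ be the mean of $\|x\|_1$ on the unit sphere of $\R^p$. For all sufficiently large $p$ there is a subspace $\mathcal E$ of dimension $\gtrsim p$ on which $\|x\|_1\ge0.95M_p\|x\|$.

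Since $M_p\ge\sqrt{2p/\pi}$, we have $\|x\|_1\ge\frac34\sqrt p\,\|x\|$ on $\mathcal E$. For the finitely many remaining $p$, the span of $(1,\dots,1)$ has the same properties. If $x\in\mathcal E$ is a unit vector and $|S|\le p/2$, then
\[
\tfrac34\sqrt p\le\|x\|_1\le\sqrt{p/2}+\sqrt p\,\|x_{S^c}\| ,
\]
so $\|x_S\|^2\le1-10^{-3}$. The projection $\Pi$ on $\mathcal E$ therefore satisfies $\|\Pi_S\|\le1-10^{-3}$. Take $\Sigma_*=I-\Pi$ and apply Lemma \ref{lem:crude} with $\gamma=10^{-3}$. Since $p/k<1/c_0$, the bandwidth is $\lesssim k$. \qed

\subsection{Proofs of Theorems \ref{thm:lower} and \ref{thm:large}}\label{app:lower}

The first lemma adapts the duality of \citet{bivw} to THCM.

\begin{lemma}\label{lem:dual}
If $d_k(P,Q)\le\eps$, there are distributions $G$ and $G'$ such that $(1-\eps)P+\eps G$ and $(1-\eps)Q+\eps G'$ have the same $k$-dimensional marginals.
\end{lemma}

\begin{proof}
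On the compact cube $[-\infty,\infty]^p$, consider the sums of continuous real functions of $k$ coordinates. On this space, $f\mapsto E_Pf-E_Qf$ has norm at most $2\eps$ for the supremum norm. By the Hahn--Banach and Riesz theorems, it is represented by a signed measure $\nu$ of total variation at most $2\eps$. This measure has the same $k$-dimensional marginals as $P-Q$.

Map every infinite coordinate to $0$. Both properties are preserved, so we may take $\nu$ on $\R^p$. Its positive and negative parts have a common mass $b\le\eps$. For any fixed distribution $G_0$, put
\begin{align*}
\eps G&=(1-\eps)\nu_-+(\eps-(1-\eps)b)G_0,\\
\eps G'&=(1-\eps)\nu_++(\eps-(1-\eps)b)G_0 .
\end{align*}
The two mixtures differ by $(1-\eps)(P-Q-\nu)$, whose $k$-dimensional marginals vanish.
\end{proof}

\begin{lemma}\label{lem:two}
Let $C$ and $T$ have order $k$, and let $(0,\Sigma)\in\Theta_\kappa$.
\begin{enumerate}[(i)]
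\item If $d_k(N(0,\Sigma),N(\delta,\Sigma))\le\eps$, then $B_{\rm loc}(T)\ge\delta^\top\Sigma^{-1}\delta/4$.
\item Suppose that $\Delta\succeq0$, $(0,\Sigma+\Delta)\in\Theta_\kappa$ and $d_k(N(0,\Sigma),N(0,\Sigma+\Delta))\le\eps$. If $u_j$ are the eigenvalues of $\Sigma^{-1}\Delta$, then
\[
B_{\rm sc}(C)\gtrsim\sum_j\min\{u_j^2,\log(1+u_j)\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:dual}, the functional takes a common value at a member of each of the two neighborhoods. Part (i) is then the triangle inequality. For (ii), the sum $D(M,\Sigma)+D(M,\Sigma+\Delta)$ is minimized at $M=2(\Sigma^{-1}+(\Sigma+\Delta)^{-1})^{-1}$. Its minimum is
\[
\sum_j\log\Big(1+\frac{u_j^2}{4(1+u_j)}\Big)\asymp\sum_j\min\{u_j^2,\log(1+u_j)\}.\qedhere
\]
\end{proof}

\noindent\emph{Proof of Theorem \ref{thm:lower}.}
Put $\xi_0=\eps\kappa p/k^2$, so that $\xi=\eps+\xi_0$. Suppose first that $\xi_0\le\eps$. Take $\Sigma=I$, and increase either the first mean or the first variance by $\eps$. The total variation distance is at most $\eps$, so Lemma \ref{lem:two} gives lower bounds of order $\eps^2$, as required. We may therefore assume $\xi\le2\xi_0$, and prove the bounds with $\xi_0$ in place of $\xi$.

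\medskip\noindent\emph{The alternatives.}
Take $\Sigma_*$ from Proposition \ref{prop:hard}, and a bound $\omega$ on its bandwidth with $2k\le\omega\lesssim k$. Let $\Pi$ project on its kernel, so that $\tr\Pi\ge c_1p$. Put
\[
\gamma=10^{-3},\quad t=\frac{156}{\gamma\kappa},\quad\Sigma=\Sigma_*+tI,\quad r=\min\{p,\lceil\xi_0\rceil\}.
\]
Partition the coordinates into $r$ blocks, each of size at most $2p/r$. Let $v_l$ have entries $\pm1$ on the $l$th block and $0$ elsewhere. For independent random signs, $\sum_lv_l^\top\Pi v_l$ has mean $\tr\Pi$. Fix signs for which it is at least $c_1p$. In the same way, fix $v_0\in\{-1,1\}^p$ with $v_0^\top\Pi v_0\ge c_1p$. Define
\begin{equation}\label{eq:alt}
\Delta=\frac\eps{\omega^2}\sum_{l=1}^rv_lv_l^\top,\qquad\delta=\frac\eps\omega\,v_0 .
\end{equation}

\noindent\emph{They belong to $\Theta_\kappa$.}
We have $\|\Delta\|\le\eps p/(2k^2r)\le1$. So $\Sigma$ and $\Sigma+\Delta$ have eigenvalues in $[t,3+t]$ and diagonal entries in $[\gamma+t,2+t]$. Their correlation matrices have condition number at most
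\[
\frac{3+t}{t}\cdot\frac{2+t}{\gamma+t}.
\]
If $t\ge10$ this is less than $2\le\kappa$. If $t<10$ it is at most $156/(\gamma t)=\kappa$.

\medskip\noindent\emph{They are close in $d_k$.}
Let $0\le f\le1$ have order $k$, and let $F$ be as in (\ref{eq:F}). The mean of $f$ under $N(s\delta,\Sigma)$ is $EF(s\delta+W)$, with $W\sim N(0,tI)$. Its derivative in $s$ has modulus at most $\eps$.

The mean of $f$ under $N(0,\Sigma+s\Delta)$ is $EF(W_s)$, with $W_s\sim N(0,tI+s\Delta)$. Its derivative in $s$ is $\frac12E\tr(\Delta\nabla^2F(W_s))$. Now $\sum_lv_lv_l^\top$ is the average of $vv^\top$ over the vectors $v=\sum_l\pm v_l$, all of which lie in $[-1,1]^p$. Hence this derivative has modulus at most $\eps/2$. Integrating over $s\in[0,1]$ verifies the hypotheses of Lemma \ref{lem:two}.

\medskip\noindent\emph{They are far apart in loss.}
Since $\Sigma^{-1}\succeq\Pi/t$,
\[
\delta^\top\Sigma^{-1}\delta\ge\frac{c_1\eps^2p}{\omega^2t}\gtrsim\eps\,\xi_0 .
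\]
This gives the location bound.

The $r\times r$ matrix $(v_l^\top\Pi v_{l'})$ is positive semidefinite, with norm at most $2p/r$ and trace at least $c_1p$. So at least $c_1r/4$ of its eigenvalues are at least $c_1p/(2r)$. The nonzero eigenvalues of $\Sigma^{-1}\Delta$ are those of $\eps\omega^{-2}(v_l^\top\Sigma^{-1}v_{l'})$. Therefore at least $c_1r/4$ of them are $\gtrsim\xi_0/r$, and Lemma \ref{lem:two} gives
\[
B_{\rm sc}(C)\gtrsim r\min\{(\xi_0/r)^2,\ \log(1+\xi_0/r)\}.
\]
The right side is of order $\xi_0^2$ if $\xi_0\le1$, of order $\xi_0$ if $1\le\xi_0\le p$, and of order $p\log(1+\xi_0/p)$ if $\xi_0\ge p$. In every case it is $\gtrsim\Psi_p(\xi_0)$. \qed

\medskip\noindent\emph{Proof of Theorem \ref{thm:large}.}
Let $\mathbf 1=(1,\dots,1)^\top$ and $\Sigma_*=I-\mathbf 1\mathbf 1^\top/p$. Its diagonal entries lie in $[1/2,1]$, and its $k\times k$ principal submatrices have smallest eigenvalue $(p-k)/p$. By Lemma \ref{lem:crude}, it has bandwidth at most some $\omega\ge p$ with $\omega^2\asymp p^3/(p-k)$.

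Define $t$ and $\Sigma$ as before, and use (\ref{eq:alt}) with $r=1$ and $v_0=v_1=\mathbf 1$. Then $\|\Delta\|\le1$, so membership in $\Theta_\kappa$ and closeness in $d_k$ follow as above. The nonzero eigenvalue of $\Sigma^{-1}\Delta$ is $\eps p/(\omega^2t)\asymp\zeta$, and $\delta^\top\Sigma^{-1}\delta\asymp\eps\zeta$. Lemma \ref{lem:two} completes the proof. \qed

\end{document}
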